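# The Complexity of Joint Assortment and Pricing under the Nested Logit Model with Quality Consistency Inside Nests

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller decides which products to offer and picks their prices from a finite grid. Customers follow the two-stage nested logit model with dissimilarity parameters in $(0,1]$. Inside each nest, a better product may not be priced below a worse one. We show that the complexity of maximizing expected profit exactly is governed by the order of the unit costs. Let $n$ be the number of products per nest, $q$ the number of prices and $\nu=\max\{n,q\}$.

If costs do not decrease with quality, then $2nq$ candidate offers per nest suffice, and the problem is solvable in polynomial time. This holds for every partial order of qualities and for preference weights that depend on price arbitrarily. It answers a question of Davis, Topaloglu and Williamson, whose algorithm needs decreasing weights and a fixed assortment.

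If the qualities form a ladder along which costs split into $K$ nondecreasing runs, we solve the problem in time $\nu^{\log_2K+O(1)}$ times a polynomial in the number of nests. This exponent is essentially optimal, even for one nest. For fixed $K$, $\Omega(\nu^{\log_2K-1})$ candidates can be necessary. Under the Strong Exponential Time Hypothesis, no algorithm improves the coefficient of $\log_2K$. Under the Exponential Time Hypothesis, ladders with arbitrary costs admit no $\nu^{o(\log\nu)}$ algorithm, even with exponential weights. For partial orders with arbitrary costs, the problem is NP-hard with one nest and two prices.

---

Sellers commonly require that a better product carry a price at least as high as a worse one. Davis, Topaloglu and Williamson (2017) showed how to maximize revenue under such price ladders when customers follow the nested logit model. They reduce each nest to a short list of candidate price vectors and then combine the lists. Their model has no costs, offers every product, and assumes that preference weights fall as prices rise. They single out the last assumption as essential to their argument and leave open whether short lists exist without it.

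This question matters even when demand slopes downward, because the same obstacle appears once the seller may withhold products. Without a ladder, withholding a product amounts to charging a very high price for it. With a ladder, that high price would force up the price of every better product. Withholding is therefore a separate decision. A product may be withheld at low prices and offered at high ones, so that its effective weight rises with its price.

We study the joint problem of choosing the assortment and the prices. We find that monotone weights are neither necessary nor sufficient for short lists. What matters is whether cost-plus pricing respects the quality order, and how often it fails to.

**Main Results and Contributions.** The following table summarizes our results for quality orders inside nests. All upper bounds allow arbitrary nonnegative weights.

| Quality order | Costs | Upper bound | Lower bound |
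|---|---|---|---|
| Any partial order | Nondecreasing in quality | $O(nq)$ minimum cuts per nest | |
| Ladder | $K$ nondecreasing runs | $O(\nu^{\lceil\log_2K\rceil+2})$ candidates per nest | $\Omega(\nu^{\lceil\log_2K\rceil-1})$ candidates for fixed $K\ge3$ |
| Ladder | $K$ nondecreasing runs | Time exponent $\log_2K+O(1)$ | Exponent $(1-o(1))\log_2K$ as $K\to\infty$, under SETH |
| Ladder | Arbitrary | Time exponent $O(\log\nu)$ | No exponent $o(\log\nu)$, under ETH |
| Any partial order | Arbitrary | Fully polynomial approximation scheme | NP-hard for $q=2$ |

The lower bounds hold for one nest, any fixed rational dissimilarity parameter in $(0,1)$, and strictly decreasing weights. The last two hold for the standard weights $\exp(\alpha_j-\beta p)$ with a common $\beta$.

The first row rests on a monotonicity property: when all costs rise by the same amount, the largest optimal price vector of the subproblem for a nest does not fall. The usual increasing differences condition fails here. We instead compare the optimal prices with their truncations at cost-plus prices. For the ladder lower bounds, we place a large family of solutions exactly on a parabola. A nested logit objective is nearly indifferent among them, so the choice can encode a satisfiability instance.

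**Related Literature.** The closest work is Davis et al. (2017). The candidate approach comes from Davis et al. (2014) and Gallego and Topaloglu (2014), and the latter paper solves joint assortment and pricing on a grid without order constraints. Davis et al. (2013) and Sumida et al. (2021) handle price ladders under the multinomial logit model. For continuous prices under the nested logit model, Rayfield et al. (2015) give approximations under price bounds. Pham and Mai (2026) treat a fixed assortment with coupled constraints, including order rules between products of equal price sensitivity, by branch and bound. Their bound on the search is exponential in the number of nests. We know of no earlier exact polynomial algorithm or lower bound for the joint problem studied here.

Our monotonicity lemma belongs to the lattice theory of comparative statics (Topkis 1978, Milgrom and Shannon 1994). Its reweighting step resembles the interval dominance argument of Quah and Strulovici (2009). Our upper bound for $K$ runs uses the halving argument of Gusfield (1980), which Nikolova et al. (2006) used for quasi-convex optimization over paths.

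Carstensen (1983), Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019) construct parametric shortest path problems with quasi-polynomially many breakpoints. We borrow their idea of repeatedly reflecting a construction. Many breakpoints alone do not rule out a fast algorithm, which is why we need an exact parabola. Our NP-hardness proof adapts the way Matsui (1996) linearizes a square using geometrically growing coefficients.

**Organization.** Section 1 treats costs that follow quality. Sections 2 and 3 treat arbitrary costs, first on ladders and then on partial orders. Section 4 covers fixed assortments, ladders between nests and approximation. Section 5 lists what remains open.

## 1 Costs That Follow Quality

### 1.1 Problem Formulation

The nests are $i=1,\dots,m$. Each has products $N=\{1,\dots,n\}$, a dissimilarity parameter $\gamma_i\in(0,1]$ and a partial order $\preceq_i$ on $N$. The relation $j\preceq_i k$ means that $k$ is at least as good as $j$. A total order is called a *ladder*.

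The price grid is $\Theta=\{\theta^1,\dots,\theta^q\}$ with $0<\theta^1<\dots<\theta^q$. Product $j$ in nest $i$ has unit cost $c_{ij}\ge0$ and preference weight $v_{ij}(\theta)\ge0$ at price $\theta$. Its *margin* at that price is $\theta-c_{ij}$. We assume nothing about how weights vary with price. Zero weights can model prices that are unavailable for a product.

An *offer* in nest $i$ is a pair $a=(S,p)$, where $S\subseteq N$ and $p\in\Theta^S$ satisfies $p_j\le p_k$ whenever $j,k\in S$ and $j\preceq_i k$. Define

$$V_i(a)=\sum_{j\in S}v_{ij}(p_j),\qquad W_i(a)=\sum_{j\in S}(p_j-c_{ij})\,v_{ij}(p_j),\qquad R_i(a)=\frac{W_i(a)}{V_i(a)},$$

with $R_i(a)=0$ when $V_i(a)=0$. Given a no-purchase weight $v_0>0$, we choose one offer per nest to solve

$$z^*=\max_{a_1,\dots,a_m}\ \frac{\sum_iV_i(a_i)^{\gamma_i}R_i(a_i)}{v_0+\sum_iV_i(a_i)^{\gamma_i}}.\tag{1}$$

We say that *costs follow quality* in nest $i$ if $j\preceq_i k$ implies $c_{ij}\le c_{ik}$. Zero costs have this property.

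Our upper bounds count arithmetic operations and treat a power $x^{\gamma_i}$ as one operation. Our lower bounds concern rational inputs in the usual bit model. For one nest with a fixed rational $\gamma$, comparing two offers means comparing algebraic numbers of bounded degree. In that case the upper bounds also hold in the bit model, with polynomial overhead.

### 1.2 Reduction to a Parametric Problem

Let $G_i(a,z)=V_i(a)^{\gamma_i}(R_i(a)-z)$. A solution earns at least $z$ exactly when $\sum_iG_i(a_i,z)\ge v_0z$. Hence $z^*$ is the unique root of

$$v_0z=\sum_i\max_aG_i(a,z),\tag{2}$$

and a solution is optimal exactly when each $a_i$ maximizes $G_i(\cdot,z^*)$. Empty offers are feasible, so $z^*\ge0$.

We now fix a nest, drop its index, and define

$$F(u)=\max_a\,\{W(a)-uV(a)\}.\tag{3}$$

A *cover* is a collection of offers that contains the empty offer and a maximizer of (3) for every $u\in[0,\theta^q]$. The following argument is due to Gallego and Topaloglu (2014).

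**Lemma 1.** *For every $z\ge0$, a cover contains a maximizer of $G(\cdot,z)$.*

*Proof.* If the maximum is zero, the empty offer attains it. Otherwise a maximizer has values $V^*>0$ and $R^*>z$. Put $u=\gamma z+(1-\gamma)R^*\in[0,\theta^q]$, and let $\hat V,\hat R$ belong to a maximizer of (3) in the cover. Then

$$\hat V(\hat R-u)\ge V^*(R^*-u)=\gamma V^*(R^*-z)>0.$$

Dividing by $\hat V$ and using $x^\gamma\le\gamma x+1-\gamma$ gives

$$\hat R-z\ \ge\ \Big(\gamma\frac{V^*}{\hat V}+1-\gamma\Big)(R^*-z)\ \ge\ \Big(\frac{V^*}{\hat V}\Big)^{\gamma}(R^*-z).\qquad\square$$

Given covers of total size $A$, the right side of (2) for $z\ge0$ is a sum of upper envelopes of $A$ lines in all. Sorting their breakpoints solves (1) in $O(A\log A)$ operations. It remains to find small covers.

### 1.3 Counting Candidate Offers

Let $\mathcal F$ be the set of vectors in $\Theta^N$ that respect $\preceq$. Every offer extends to such a vector: give a withheld product the highest price among the offered products below it, or $\theta^1$ if there are none. Conversely, given $p\in\mathcal F$, it is best in (3) to offer the products whose margins exceed $u$. Therefore

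$$F(u)=\max_{p\in\mathcal F}f(p,u),\qquad f(p,u)=\sum_{j\in N}(p_j-c_j-u)^+\,v_j(p_j).\tag{4}$$

The set $\mathcal F$ is closed under the componentwise maximum $\vee$ and minimum $\wedge$. Since $f$ is separable,

$$f(p\vee p',u)+f(p\wedge p',u)=f(p,u)+f(p',u).\tag{5}$$

Thus the maximizers in (4) are closed under $\vee$, and there is a largest one, which we call $p(u)$.

**Lemma 2.** *If costs follow quality and $u<u'$, then $p(u)\le p(u')$.*

*Proof.* Write $p=p(u)$, $p'=p(u')$ and $\underline p=p\wedge p'$. For a real $\sigma$ and $x\in\mathcal F$, let

$$M_\sigma(x)=\sum_{j:\ x_j-c_j>\sigma}(x_j-c_j-u)^+\,v_j(x_j).$$

This is the part of $f(x,u)$ earned at margins above $\sigma$. We first show that

$$M_\sigma(p)\ge M_\sigma(\underline p)\quad\text{for every }\sigma.\tag{6}$$

Let $t_j(\sigma)$ be the smallest grid price above $c_j+\sigma$, or $\theta^q$ if there is none. Because costs follow quality, the cost-plus vector $t(\sigma)$ lies in $\mathcal F$. So does

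$$\tilde p=\underline p\vee\big(p\wedge t(\sigma)\big).$$

If $p_j-c_j\le\sigma$, then $t_j(\sigma)\ge p_j$ and $\tilde p_j=p_j$. If $\underline p_j-c_j>\sigma$, then $t_j(\sigma)\le\underline p_j$ and $\tilde p_j=\underline p_j$. These two sets of products are disjoint because $\underline p\le p$. All other products contribute nonnegative amounts to $f(\tilde p,u)$. Hence

$$f(p,u)\ \ge\ f(\tilde p,u)\ \ge\ f(p,u)-M_\sigma(p)+M_\sigma(\underline p),$$

which proves (6).

Direct integration shows that every real $r$ satisfies

$$(r-u')^+=(r-u)^+\int_{u'}^\infty\mathbf 1(r>\sigma)\,\frac{u'-u}{(\sigma-u)^2}\,d\sigma.$$

Applying this identity to each margin gives

$$f(x,u')=\int_{u'}^\infty M_\sigma(x)\,\frac{u'-u}{(\sigma-u)^2}\,d\sigma.$$

By (6), $f(p,u')\ge f(\underline p,u')$. By (5), $f(p\vee p',u')\ge f(p',u')$. Since $p'$ is the largest maximizer at $u'$, we conclude that $p\le p'$. $\square$

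The hypothesis cannot be dropped, even with decreasing weights. Take $\Theta=\{3,4\}$, $1\prec2$, costs $(3,0)$, and weights $(5,4)$ for product 1 and $(2,1)$ for product 2. Then $p(0)=(4,4)$ and $p(1)=(3,3)$.

**Theorem 3.** *If costs follow quality, then the nest has a cover with at most $2nq$ offers. In particular, $F$ has at most $2nq$ linear pieces on $[0,\theta^q]$.*

*Proof.* Let $S(u)=\{j:p_j(u)-c_j>u\}$. Offering $S(u)$ at the prices $p(u)$ solves (3), and $S(\theta^q)$ is empty. By Lemma 2, $p_j(u)$ is nondecreasing. While it stays constant, $j$ can leave $S(u)$ but cannot enter. So the pair $(p_j(u),\mathbf 1(j\notin S(u)))$ is lexicographically nondecreasing and changes at most $2q-1$ times. At most $n(2q-1)+1\le2nq$ offers arise. $\square$

### 1.4 Constructing Candidate Offers

For fixed $u$, describe $p$ by the indicators of the events $p_j\ge\theta^s$. The objective in (4) is affine in these indicators. The constraints are implications: $p_j\ge\theta^{s+1}$ implies $p_j\ge\theta^s$, and $p_j\ge\theta^s$ implies $p_k\ge\theta^s$ when $j\preceq k$. This is a maximum weight closure problem, which one minimum cut on $O(nq)$ nodes solves (Picard 1976).

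The method of Eisner and Severance (1976) recovers a convex piecewise linear function on an interval from an oracle that returns a supporting line at any point. The number of calls is linear in the number of pieces. Applied to $F$, it returns offers that, with the empty offer, form a cover. Lemma 1 and Theorem 3 now give our first main result.

**Theorem 4.** *Suppose that costs follow quality in every nest. For arbitrary partial orders inside the nests and arbitrary nonnegative weights, problem (1) can be solved with $O(mnq)$ minimum cut computations on $O(nq)$ nodes and polynomially many further operations.*

## 2 Price Ladders with Arbitrary Costs

Now let $1\prec2\prec\dots\prec n$. A *run* is a maximal interval of products along which costs are nondecreasing. A nest thus has $1+|\{j:c_{j+1}<c_j\}|$ runs. Recall that $\nu=\max\{n,q\}$.

### 2.1 Counting and Constructing Candidate Offers

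**Theorem 5.** *If every nest is a ladder with at most $K$ runs, then each nest has a cover with $O(nq^{\lceil\log_2K\rceil+1})$ offers, and (1) can be solved in $m^{O(1)}\nu^{\log_2K+O(1)}$ operations.*

*Proof.* For an interval $I$ of products and grid prices $\ell\le\ell'$, let $F_I^{\ell,\ell'}$ be the function (4) for the products in $I$ and the grid $\Theta\cap[\ell,\ell']$. We claim that it has at most $2|I|q^{d+1}$ pieces on $[0,\theta^q]$ when $I$ consists of at most $2^d$ runs.

For one run, this follows from Theorem 3, since the empty offer is optimal for $u\ge\ell'$. Otherwise, split $I$ into consecutive intervals $I_1,I_2$ of at most $2^{d-1}$ runs each. Then

$$F_I^{\ell,\ell'}=\max_{\theta\in\Theta\cap[\ell,\ell']}\big\{F_{I_1}^{\ell,\theta}+F_{I_2}^{\theta,\ell'}\big\}.$$

A sum or maximum of convex piecewise linear functions has no more pieces than its terms have in total. By induction, the count is at most $q\cdot2(|I_1|+|I_2|)q^d$, as claimed. The construction in Section 1.4 does not use the order of the costs, so it gives the cover and the running time. $\square$

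The rest of this section shows that the exponent cannot be substantially improved.

### 2.2 A Quadratic Labeling Problem

A *labeling instance* consists of a partially ordered set $P$ of positions, levels $1,\dots,q$, and integer tables $x_j(\cdot),y_j(\cdot)$ for $j\in P$. A *labeling* assigns levels $s_j$ so that $s_j\le s_{j'}$ whenever $j\preceq j'$. We write

$$X(s)=\sum_jx_j(s_j),\qquad Y(s)=\sum_jy_j(s_j).$$

There is also a set $J\subseteq P$ of *marked* positions. We require $x_j\ge1$ for $j\in J$ and $x_j=0$ otherwise.

The requirement $x_j\ge1$ is only a normalization. If we add constants totaling $C$ to the tables $x_j$ and replace $Y$ by the separable function $Y+2CX+C^2$, then $Y-X^2$ is unchanged. We may therefore mark any set that contains all positions with nonzero $x_j$, and we do so without further comment.

We want chains on which $Y\ge X^2$ always holds, with equality for many labelings. The *reflected Gray code* lists $\{0,1\}^k$ recursively: first the code for $k-1$ with last coordinate 0, then its reverse with last coordinate 1. Let $\Gamma_i$ be the set of consecutive pairs in this list that differ in coordinate $i$. By induction, each subcube obtained by fixing coordinates $i+1,\dots,k$ contains exactly one pair of $\Gamma_i$.

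Consider a function $h:\{0,1\}^k\to\{0,\dots,w\}$. For a cube edge $e$ in direction $i$, its *slope* $d_e$ is the value of $h$ at the end with $\omega_i=1$ minus the value at the other end. Let $\chi_i(\omega)=2\omega_i-1$, and let $\mathbb E$ denote the average over the cube. The average slope in direction $i$ is $\rho_i=2\,\mathbb E[h\chi_i]$. With $B=4^{k+1}k^2w^2$ and $\delta_i=B^{k-i}$, define

$$X_0(h)=\sum_i\delta_i\rho_i,\qquad Y_0(h)=\sum_i\frac{\delta_i^2}{|\Gamma_i|}\sum_{e\in\Gamma_i}d_e^2+2\sum_{i\ne j}\delta_i\delta_j\,\mathbb E[h^2\chi_i\chi_j].$$

Sums over $i\ne j$ run over ordered pairs. Note that $Y_0$ couples two values of $h$ only when they are consecutive in the Gray code.

**Lemma 6.** *We have $Y_0(h)\ge X_0(h)^2$, with equality exactly when $h$ is affine.*

*Proof.* We can write $Y_0-X_0^2=\sum_{i,j}\delta_i\delta_j\Delta_{ij}$, where

$$\Delta_{ii}=\frac1{|\Gamma_i|}\sum_{e\in\Gamma_i}d_e^2-\rho_i^2,\qquad\Delta_{ij}=2\,\mathbb E[h^2\chi_i\chi_j]-\rho_i\rho_j\quad(i\ne j).$$

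All these numbers are at most $3w^2$ in absolute value.

Call direction $i$ *regular* if all cube edges in that direction have the same slope. In that case $\Delta_{ii}=0$ and $h=\rho_i\chi_i/2+g$, where $g$ does not depend on $\omega_i$. For $j\ne i$, it follows that

$$\mathbb E[h^2\chi_i\chi_j]=\rho_i\,\mathbb E[g\chi_j]=\rho_i\rho_j/2,$$

so $\Delta_{ij}=\Delta_{ji}=0$. Since $h$ is affine exactly when all directions are regular, equality holds for affine $h$.

Otherwise, let $i$ be the first irregular direction. Fix coordinates $i+1,\dots,k$. Since the earlier directions are regular, all edges of direction $i$ in this subcube have the same slope. One of these edges lies in $\Gamma_i$. Thus the integers $d_e$, $e\in\Gamma_i$, have mean $\rho_i$ and are not all equal. Their variance is $\Delta_{ii}$, and it is at least $|\Gamma_i|^{-2}\ge4^{-k}$.

Every other nonzero term has both indices at least $i$ and one index above $i$. Therefore

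$$Y_0-X_0^2\ \ge\ \delta_i^2\big(4^{-k}-3k^2w^2/B\big)>0.\qquad\square$$

Next we lay $T$ copies of the cube along one chain. Suppose that a set $\mathcal H_{t,\omega}\subseteq\{0,\dots,w\}$ is given for each copy $t$ and vertex $\omega$. Call $r\in\mathbb Z^k$ *admissible* if, for each $t$, there is an integer $g_t$ such that $g_t+r\cdot\omega\in\mathcal H_{t,\omega}$ for all $\omega$.

**Lemma 7.** *Let $L=T2^k$. In time polynomial in $L$ and $w$, we can build a labeling instance on a chain with at most $L(2w+1)$ positions, $L$ marked positions, $q=L(w+1)$ levels and table entries of $O(\log^2q)$ bits, with two properties.*

1. *Every labeling satisfies $Y\ge X^2$.*
2. *The values of $X$ on labelings with $Y=X^2$ are in one-to-one correspondence with the admissible vectors.*

*Proof.* For functions $h^1,\dots,h^T$ on the cube, put

$$\bar X=2^k\sum_tX_0(h^t),\qquad\bar Y=T4^k\sum_tY_0(h^t).$$

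Lemma 6 and the Cauchy–Schwarz inequality give $\bar Y\ge\bar X^2$. Equality holds exactly when all $h^t$ are affine with the same value of $X_0$. An affine function with slopes $r$ has $X_0=\sum_i\delta_ir_i$. This value determines $r$, because $|r_i|\le w$ and $B>2w$. Equality therefore means that the $h^t$ are affine with common slopes.

List all the values as $h_1,\dots,h_L$, copy by copy in Gray code order. Then $\bar X$ is linear with integer coefficients, and

$$\bar Y=\sum_\tau\phi_\tau h_\tau^2-2\sum_{\tau<L}\zeta_\tau h_\tau h_{\tau+1}$$

for integers $\phi_\tau$ and $\zeta_\tau\ge0$. We must produce the cross terms using only separable tables and order constraints.

Take as levels the pairs $(\tau,h)$ with $1\le\tau\le L$ and $0\le h\le w$, ordered lexicographically. Create a marked position for each $\tau$. Its *allowed* levels are the pairs $(\tau,h)$ with $h$ in the corresponding set $\mathcal H_{t,\omega}$. Its tables record the terms of $\bar X$ and $\bar Y$ that involve only $h_\tau$.

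Between marked positions $\tau$ and $\tau+1$, insert unmarked positions numbered $i=2w,2w-1,\dots,1$, in that order. Position $i$ is allowed each level $(\tau,h)$, with $y$-value $2\zeta_\tau h$. It is also allowed each level $(\tau+1,h)$, with $y$-value $\zeta_\tau(2i-1-2h)$.

Suppose that the two marked positions have levels $(\tau,h)$ and $(\tau+1,h')$. At an allowed level between these, position $i$ contributes at least $\zeta_\tau\min\{2h,\,2i-1-2h'\}$. These bounds are attained together by giving $(\tau,h)$ to the positions $i>h+h'$ and $(\tau+1,h')$ to the others, which respects the order. The smallest total is thus

$$4w\zeta_\tau h+\zeta_\tau\sum_{i=1}^{h+h'}\big(2i-1-2(h+h')\big)=4w\zeta_\tau h-\zeta_\tau(h+h')^2.$$

Add $\zeta_\tau(h^2-4wh)$ and $\zeta_\tau h'^2$ to the $y$-tables of the two marked positions. The net contribution becomes $-2\zeta_\tau hh'$, as required.

Finally, give each level that is not allowed an $x$-value of zero and a $y$-value large enough to force $Y>X^2$. For fixed allowed levels of the marked positions, we now have $X=\bar X$, and the minimum of $Y$ over allowed labelings is $\bar Y$. Both properties follow. The entries have $O(\log(Lw)+k\log B)=O(\log^2q)$ bits. $\square$

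### 2.3 From Labelings to Offers

When $\gamma<1$, the function $G$ is curved, and at a small scale it imitates $X^2-Y$. The next lemma makes this precise. Its proof is in the appendix.

**Lemma 8.** *Fix a rational $\gamma\in(0,1)$. From a labeling instance, we can build in polynomial time a single nest with $q$ prices, nonnegative costs and positive, strictly decreasing weights. The nest is a ladder if $P$ is a chain. Two forms are available.*

- *Form I has $n=1+2|P|+q|J|$ products. If $P$ is a chain, it has $|J|+1$ runs.*
- *Form II, for $J=P$, has $n=1+q|P|$ products and weights $\exp(\alpha_j-\beta p)$ with a common $\beta>0$.*

*In either form, each offer represents at most one labeling, and the following hold.*

1. *We can compute in polynomial time a rational $v_0>0$ for which $z^*\ge1$ if and only if some labeling has $X^2\ge Y$.*
2. *For each value $\lambda$ taken by $X$, there is a $v_0>0$ for which every optimal offer represents a labeling that maximizes $X^2+2\lambda X-Y$.*

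*For the instances of Lemma 7, the costs, the weights and the $v_0$ of part 1 are rationals with $O(q\log^2q)$ bits.*

### 2.4 Lower Bounds

The candidate approach builds the list for a nest without looking at the rest of the market. Our first bound applies to every such list and needs no complexity assumption.

**Theorem 9.** *Fix a rational $\gamma\in(0,1)$ and $K\ge3$. There are single-nest ladder instances with at most $K$ runs, strictly decreasing weights and arbitrarily large $\nu$ such that any collection containing an optimal offer for every $v_0>0$ has $\Omega(\nu^{\lceil\log_2K\rceil-1})$ members.*

*Proof.* Put $k=\lceil\log_2K\rceil-1$, so that $2^k+1\le K$. For a large integer $U$, apply Lemma 7 with $T=1$, $w=kU$ and all sets $\mathcal H_{1,\omega}$ equal to $\{0,\dots,w\}$. Every $r\in\{0,\dots,U\}^k$ is admissible. Hence $X$ takes at least $U^k$ values on labelings with $Y=X^2$.

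Double the $y$-tables and apply Form I of Lemma 8. The result has $2^k+1$ runs and $\nu=\Theta(U)$. For any of the values $\lambda$ just found,

$$X^2+2\lambda X-2Y=\lambda^2-(X-\lambda)^2-2(Y-X^2)$$

is maximized only by labelings with $X=\lambda$. By part 2 of Lemma 8, different values of $\lambda$ give no-purchase weights whose sets of optimal offers are disjoint. $\square$

We turn to arbitrary algorithms. Let $\mu$ denote the number of variables of a formula. The Exponential Time Hypothesis (ETH) implies that 3-SAT has no $2^{o(\mu)}$ algorithm. The Strong Exponential Time Hypothesis (SETH) states that for each $\eta>0$, there is a $b$ such that $b$-SAT has no $O(2^{(1-\eta)\mu})$ algorithm. See Impagliazzo and Paturi (2001).

**Theorem 10.** *Fix a rational $\gamma\in(0,1)$. Consider problem (1) with one nest, a ladder, strictly decreasing weights and numbers of $O(\nu^2)$ bits.*

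1. *Assume SETH. For every $\eta\in(0,1)$ and every sufficiently large fixed $K$, no algorithm solves all instances with at most $K$ runs in time $O(\nu^{(1-\eta)\log_2K})$.*
2. *Assume ETH. No algorithm solves all instances in time $\nu^{o(\log\nu)}$, even if the weights are $\exp(\alpha_j-\beta p)$ with a common $\beta$.*

*Proof.* Take a $b$-SAT formula with $b\ge3$ and an integer $k\ge b$. Add unused variables so that $k^2$ divides $\mu$. Split the variables into $k$ equal groups and each group into $k$ equal blocks. Put

$$U=2^{\mu/k},\qquad A=2^{b\mu/k^2},\qquad w=U(A+k).$$

Integers in $[0,U)$ encode assignments to a group. Integers in $[0,A)$ encode assignments to $b$ blocks.

We use one reference copy of the cube and one copy for each set of $b$ blocks, so $T\le k^{2b}$. The sets $\mathcal H_{t,\omega}$ are as follows.

- In the reference copy, allow only $0$ at the origin and $\{0,\dots,U-1\}$ at each unit vector.
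- At the origin of another copy, allow the values $U\pi$, where $\pi\in[0,A)$ satisfies every clause whose variables all lie in the blocks of that copy.
- At the $i$th unit vector of such a copy, allow the values $U\pi+\rho$, where $\pi\in[0,A)$ and the assignment $\rho\in[0,U)$ to group $i$ agree on their common variables.
- At all other vertices, allow $\{0,\dots,w\}$.

Suppose that $r$ is admissible. The reference copy forces $0\le r_i<U$, so $r$ encodes a full assignment. In any other copy we have $g_t=U\pi$, and the value at the $i$th unit vector is $U\pi+r_i$. So $\pi$ agrees with every $r_i$. Each clause lies within some set of $b$ blocks, and hence $r$ satisfies the formula. Conversely, a satisfying assignment is admissible, with each $\pi$ equal to its restriction.

By Lemmas 7 and 8, the formula is satisfiable exactly when $z^*\ge1$. An optimal offer lets us decide this inequality in polynomial time.

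For part 1, choose $b\ge3$ so that $b$-SAT has no $O(2^{(1-\eta/2)\mu})$ algorithm. Given $K$, take the largest $k$ with $2^kk^{2b}+1\le K$. Then $(\log_2K)/k\to1$ as $K\to\infty$. Form I has at most $K$ runs and, for fixed $K$, satisfies $\nu=O(2^{(1+b/k)\mu/k})$. The supposed algorithm would take time

$$O\big(2^{(1-\eta)(1+b/k)\mu(\log_2K)/k}\big).$$

The reduction takes time $\nu^{O(1)}\mu^{O(b)}$, where the exponent of $\nu$ does not depend on $K$. For large $K$, both times are $O(2^{(1-\eta/2)\mu})$, a contradiction.

For part 2, take $b=3$ and $k=\lceil\sqrt\mu\rceil$, and use Form II. Then $\nu=2^{\Theta(k)}$, so an algorithm with time $\nu^{o(\log\nu)}$ would decide 3-SAT in time $2^{o(\mu)}$. $\square$

By Theorem 5, the single-nest ladder problem is not NP-hard unless all of NP has quasi-polynomial algorithms. Under ETH, it is therefore neither polynomially solvable nor NP-hard.

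## 3 Partial Orders with Arbitrary Costs

A partial order can couple all pairs of variables directly, so it needs no Gray code to express a square.

**Theorem 11.** *For every fixed rational $\gamma\in(0,1)$, problem (1) with a partial order and arbitrary costs is NP-hard, even with one nest, two prices and weights $\exp(\alpha_j-\beta p)$ with a common $\beta$.*

*Proof.* We reduce from the problem of deciding whether a graph on vertices $1,\dots,k$ has a cut with at least $C\ge0$ edges. Use two levels, written 0 and 1. Create positions with labels $\xi_i$ and $\bar\xi_i$ for each vertex. For each ordered pair $i\ne j$, create a position with label $o_{ij}$, ordered so that $o_{ij}\le\xi_i$ and $o_{ij}\le\bar\xi_j$.

Put $\delta_i=k4^i$ and $\rho_i=\xi_i+1-\bar\xi_i$, and write $i\sim j$ for ordered pairs of adjacent vertices. Define the separable functions

$$X=\sum_i\delta_i\rho_i,\qquad Y=2\sum_i\delta_i^2\rho_i+4\sum_{i\ne j}\delta_i\delta_j(\xi_i-o_{ij})+C-\sum_{i\sim j}o_{ij}.$$

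For given $\xi$ and $\bar\xi$, the choice $o_{ij}=\xi_i\bar\xi_j$ minimizes $Y$. Let $e_i=\xi_i+\bar\xi_i-1$. We have $2\xi_i=\rho_i+e_i$, $2(1-\bar\xi_i)=\rho_i-e_i$ and $2\rho_i-\rho_i^2=e_i^2$. With the minimizing $o$, these identities give

$$Y-X^2=2\sum_i\delta_i^2e_i^2-\Big(\sum_i\delta_ie_i\Big)^2+C-\sum_{i\sim j}\xi_i\bar\xi_j.$$

If $e\ne0$, let $i$ be the largest index with $e_i\ne0$. Then $|\sum_j\delta_je_j|\le\frac43\delta_i$, so $Y-X^2\ge\frac29\delta_i^2-k^2>0$. If $e=0$, then $Y-X^2$ equals $C$ minus the size of the cut defined by $\xi$.

Thus some labeling has $X^2\ge Y$ exactly when the required cut exists. The tables have $O(k)$-bit entries, and Form II of Lemma 8 completes the reduction. $\square$

The restriction $\gamma<1$ is needed in our hardness results. When $\gamma=1$, we have $\max_aG(a,z)=F(z)$, so one minimum cut decides whether $z^*\ge z$ for any costs.

## 4 Extensions

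### 4.1 Pricing a Fixed Assortment

Davis et al. (2017) maximize revenue with every product offered. The next result removes their assumption of decreasing weights for ladders inside nests. It also covers excluded products, overlapping ladders and upper limits on price gaps.

**Corollary 12.** *Suppose that costs are zero, weights are positive but otherwise arbitrary, and every product must be offered. Let the prices inside each nest obey any system of rules $p_j\le p_k+\delta_{jk}$ with $\delta_{jk}\ge0$. Then optimal prices can be found with $O(mnq)$ minimum cut computations and polynomially many further operations.*

*Proof.* Let $\mathcal F$ be the set of price vectors for a nest that obey its rules. Relax the problem by calling any restriction of such a vector an offer. The set $\mathcal F$ is closed under $\vee$ and $\wedge$. It contains each $t(\sigma)$, which is now a constant vector. The rules are also implications between the indicators of Section 1.4. The proofs in Section 1 use only these properties, so they solve the relaxation.

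If $p$ maximizes (4) at $u\in[0,\theta^q]$, so does $p\vee t(u)$, since every price that changes had contributed zero. All prices in $p\vee t(u)$ are at least $u$, so offering every product at these prices solves (3). We can therefore build covers whose nonempty offers contain all products.

Since $v_0>0$, we have $z^*<\theta^q$. Charging $\theta^q$ for everything thus gives $G_i(\cdot,z^*)>0$ in every nest. The empty offer is never selected, and the optimal solution of the relaxation offers every product. $\square$

### 4.2 Adding a Ladder Between Nests

**Corollary 13.** *Under the assumptions of Theorem 4, require also that no offered price in nest $i$ exceed an offered price in nest $i'$ when $i<i'$. The resulting joint assortment and pricing problem reduces to $O(mnq^3)$ minimum cut computations and a linear program of polynomial size.*

*Proof.* A solution is feasible exactly when there are grid prices $\theta^1=\ell_0\le\dots\le\ell_m$ such that nest $i$ uses only prices in $[\ell_{i-1},\ell_i]$. For each nest and each pair $\ell\le\ell'$, build a cover $\mathcal A_i(\ell,\ell')$ for the grid $\Theta\cap[\ell,\ell']$.

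Following Davis et al. (2017), minimize $z\ge0$ subject to $v_0z\ge\psi_1(\theta^1)$, $\psi_{m+1}=0$ and

$$\psi_i(\ell)\ge G_i(a,z)+\psi_{i+1}(\ell')\qquad\text{for all }i,\ \ell\le\ell',\ a\in\mathcal A_i(\ell,\ell').$$

By Lemma 1, the least value of $\psi_1(\theta^1)$ allowed by the displayed constraints is the maximum of $\sum_iG_i(a_i,z)$ over feasible solutions. Hence the program returns the optimal profit. Tracing the corresponding recursion at that value gives an optimal solution. $\square$

### 4.3 Approximation for Arbitrary Costs

Our lower bounds concern exact optimization. A standard geometric grid shows that they do not extend to approximation.

**Proposition 14.** *For arbitrary costs and partial orders inside nests, rational data and rational $\eta\in(0,1)$, a solution of (1) worth at least $z^*/(1+\eta)^2$ can be found with a number of operations polynomial in the input length and $1/\eta$.*

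*Proof.* Assume that $z^*>0$, since otherwise empty offers are optimal. Fix $z>0$ and a nest in which $\max_aG(a,z)>0$. If $\gamma=1$, solve (3) at $u=z$.

If $\gamma<1$, take a maximizer with values $V^*,R^*$. We may assume that all its margins exceed $z$, since deleting the other products cannot lower $G=V^{\gamma-1}(W-zV)$. The number $t^*=(1-\gamma)(R^*-z)$ is then at most $\theta^q$. It is at least $1-\gamma$ times the smallest positive number of the form $\theta-c_j-z$.

Solve (3) at $u=z+t$ for each $t$ on a geometric grid of ratio $1+\eta$ over this range. Some grid point satisfies $t\le t^*\le(1+\eta)t$. Its solution has $\hat V(\hat R-z-t)\ge\gamma V^*(R^*-z)$. As in Lemma 1, this offer attains at least $\max_aG(a,z)/(1+\eta)$.

Choose in each nest the best offer found, including the empty one. If $z\le z^*/(1+\eta)$, then (2) gives $\sum_iG_i(a_i,z)\ge v_0z^*/(1+\eta)\ge v_0z$, so the solution earns at least $z$. Try each $z$ on a geometric grid of ratio $1+\eta$ between a rational lower bound on $z^*/2$ and $\theta^q$, and keep the best solution. Offering one profitable product gives such a bound with polynomial length, so all grids have polynomial size. $\square$

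## 5 Conclusions

For quality orders inside nests, short candidate lists exist whenever costs follow quality, whatever the shape of the preference weights. On a ladder with $K$ cost runs, the optimal degree of the running time is asymptotically $\log_2K$ under SETH. On a general partial order, arbitrary costs make exact optimization NP-hard.

Our hard instances depend on very small differences in profit, as Proposition 14 shows they must. They do not indicate that typical instances are difficult. We have not closed the additive gap of three between the exponents in Theorems 5 and 9. We also do not know which parameter plays the role of $K$ for partial orders, or whether Theorem 4 survives a limit on the number of offered products. Such a limit destroys the separable form (4) on which Lemma 2 relies.

## Appendix: Proof of Lemma 8

Let $D$ be the largest of $2$, $|P|$, $q$, $\sum_{j,s}x_j(s)$ and $\sum_{j,s}|y_j(s)|$. Put

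$$\theta^s=2s,\qquad\bar u=2-\gamma,\qquad\kappa=\tfrac12\gamma(1-\gamma),\qquad\Lambda=6D^2,\qquad H=9\Lambda q^2.$$

Let $\varepsilon=D^{-C}$, where $C$ is a sufficiently large integer depending only on $\gamma$. In this appendix, $O(\varepsilon^d)$ denotes a quantity bounded in absolute value by $\varepsilon^d$ times a polynomial in $D$. The polynomial depends on $\gamma$ but not on $C$.

**Products.** We use three kinds of products.

- The *anchor* lies below all other products. It has cost zero and weight $\varepsilon^{3(s-1)}$ at price $\theta^s$.
- A *spike* has a home level $s^\circ$ and positive integer parameters $x,e$. Its cost is $\theta^{s^\circ}-\bar u-\kappa\varepsilon e/x$. Its weight at $\theta^s$ is $x\,\varepsilon^{1+3(s-s^\circ)}$.
- An *ordinary product* has an integer table $e(s)$ with $|e(s)-H|\le3\Lambda q$. Its cost is zero. Its weight at $\theta^s$ is $\kappa\varepsilon^2e(s)/(\theta^s-\bar u)$.

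All parameters $e$ will be polynomial in $D$, so $\kappa\varepsilon e/x<\gamma$. A spike therefore has positive cost, and its margin is negative below its home level.

The weights of the anchor and the spikes are exponential in price with a common rate. For an ordinary product, $e(s)\ge6\Lambda q^2$ and $e(s+1)-e(s)\le6\Lambda q$. Thus

$$\frac{e(s+1)}{e(s)}\le1+\frac1q<\frac{\theta^{s+1}-\bar u}{\theta^s-\bar u},$$

and its weights are strictly decreasing as well. All data are rationals with $O(q\log D)$ bits.

**Form I.** Replace position $j$ by a group with two ordinary products $j^-\prec j^+$. Their tables are $H-y_j(s)+2\Lambda s$ and $H-2\Lambda s$, respectively. If $j$ is marked, put spikes $(j,1)\prec\dots\prec(j,q)$ between them. Spike $(j,s)$ has home level $s$, $x=x_j(s)$ and $e=\Lambda$.

**Form II.** Replace position $j$ by a group of spikes $(j,q)\prec\dots\prec(j,1)$. Spike $(j,s)$ has home level $s$, $x=x_j(s)$ and $e=\Lambda-y_j(s)$.

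In both forms, one group lies entirely below another when their positions are so ordered in $P$. In Form I on a chain, costs increase along each sequence of spikes and fall only at its end. This gives $|J|+1$ runs.

**Expansion of the objective.** For an integer $\lambda\in[0,D]$, put $z_\lambda=1-(1-\gamma)\varepsilon\lambda>0$. Call an offer *clean* if it prices the anchor at $\theta^1$ and contains no product with a negative margin.

For a clean offer $a$, let $X(a)\in[0,D]$ be the sum of $x$ over the spikes offered at their home levels. Let $E(a)$ be the sum of $e$ over those spikes, plus $e(s)$ for each ordinary product offered at $\theta^s$. Spikes above their home levels have weight $O(\varepsilon^4)$. Hence

$$V=1+\Delta,\qquad\Delta=\varepsilon X+O(\varepsilon^2),\qquad W-\bar uV=\gamma+\kappa\varepsilon^2E+O(\varepsilon^3).$$

It follows that $W-V=1+(1-\gamma)\Delta+\kappa\varepsilon^2E+O(\varepsilon^3)$. Taylor's theorem gives

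$$(1+\Delta)^{\gamma-1}\big(1+(1-\gamma)\Delta\big)=1+\kappa\Delta^2+O(\varepsilon^3).$$

Since $G(a,z)=V^{\gamma-1}(W-V)+(1-z)V^\gamma$, we obtain

$$G(a,z_\lambda)=2-z_\lambda+\kappa\varepsilon^2\big(X^2+2\lambda X+E\big)+O(\varepsilon^3).\tag{7}$$

For large $C$, the error in (7) is smaller than $\kappa\varepsilon^2/2$ in absolute value, and every clean offer has $G>1/2$.

Every maximizer of $G(\cdot,z_\lambda)$ is clean. Indeed, its value is positive, so deleting a product with a negative margin would raise $W-z_\lambda V$, lower $V$ and improve the offer. An offer with no negative margins that does not price the anchor at $\theta^1$ has $V=O(\varepsilon)$. It therefore has $G\le\theta^qV^\gamma<1/2$ for large $C$.

By (7), every maximizer of $G(\cdot,z_\lambda)$ maximizes the integer $X^2+2\lambda X+E$ among clean offers.

**Offers and labelings.** In Form I, a clean offer *represents* a labeling $s$ if, for every $j$, it charges $\theta^{s_j}$ for $j^-$, for $j^+$ and, when $j$ is marked, for $(j,s_j)$. In Form II, it represents $s$ if it charges $\theta^{s_j}$ for $(j,s_j)$ for every $j$. Every labeling is represented by some offer.

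Let $C_j=2H+\Lambda\mathbf 1(j\in J)$ in Form I, and let $C_j=\Lambda$ in Form II. A group priced as just described contributes $C_j-y_j(s_j)$ to $E$. We claim that a group priced in any other way contributes at most $C_j+\max_s|y_j(s)|-\Lambda$.

In Form II, the order allows at most one spike of a group to be at its home level. This proves the claim and shows that the represented labeling is unique. In Form I, uniqueness is immediate, and there are three cases.

- If $j^-$ or $j^+$ is withheld, the group contributes at most $H+4\Lambda q\le2H-\Lambda$.
- If their levels differ by $d\ge1$, their tables lose $2\Lambda d$, while at most $d+1$ spikes are at their home levels. The net loss relative to $C_j$, apart from the $y_j$ term, is at least $\Lambda d$.
- If their levels agree but the required spike is withheld, the loss is $\Lambda$.

Put $C_0=\sum_jC_j$. A clean offer that represents no labeling has

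$$X^2+2\lambda X+E\ \le\ 3D^2+C_0+D-\Lambda\ <\ C_0-D.$$

An offer that represents $s$ has

$$X^2+2\lambda X+E\ =\ C_0+X(s)^2+2\lambda X(s)-Y(s)\ \ge\ C_0-D.$$

So every maximizer of $G(\cdot,z_\lambda)$ represents a labeling that maximizes $X^2+2\lambda X-Y$.

**Choice of $v_0$.** For part 1, take $\lambda=0$ and $v_0=1+\kappa\varepsilon^2(C_0-\tfrac12)$. We have $z^*\ge1$ exactly when $\max_aG(a,1)\ge v_0$. By (7), this holds exactly when the integer $\max_s\{X(s)^2-Y(s)\}$ is nonnegative.

For part 2, take $v_0=\max_aG(a,z_\lambda)/z_\lambda$. By (2), $z^*=z_\lambda$, so the optimal offers are the maximizers of $G(\cdot,z_\lambda)$. $\square$
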